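# The Price of Memory in a Nonmonotone Trust Region Algorithm with Unbounded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang's trust region algorithm combines the $L_\infty$ penalty function, Yuan's test for raising the penalty parameter, and a nonmonotone acceptance rule with memory $M$. Its convergence is known for bounded model matrices and, with a modified test, for linearly growing ones. For $C^2$ problems and bounded iterates, we determine exactly which larger nondecreasing bounds on the matrices guarantee an accumulation point that is stationary in one of Yuan's three senses. With the original test, growth $k^p$ is admissible if and only if $p\le 3/4$ when $M\ge1$, and if and only if $p<1$ when $M=0$. With the modified test, the same thresholds hold for growth $k(\log k)^p$. Failure occurs on convex programs, with exact steps and suitably chosen positive definite matrices. For the original test and uniformly regular constraints, sharp iteration bounds show that one step of memory worsens the complexity exponent. A test that uses the matrix norm removes these losses.

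*Key words:* Constrained optimization, Nonmonotone trust region method, Exact penalty, Unbounded matrices, Lower bound.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (1\le i\le m_e),\qquad c_i(x)\ge0\ \ (m_e<i\le m),\tag{1.1}$$

where all functions are twice continuously differentiable.

Zhang [1] solves (1.1) by joining the penalty technique of Yuan [2] to a nonmonotone rule of the kind used in [3, 4]. When the iterates and the model matrices $B_k$ are bounded, some accumulation point is a Kuhn–Tucker (K-T) point, an infeasible stationary point or a singular stationary point. After inserting a term $1/k$ in the penalty test, Zhang extends this to $\|B_k\|_2=O(k)$.

More is known when there is no penalty parameter. Powell [5] allowed linear growth in unconstrained optimization, and Toint [6] treated convex constraints under the condition $\sum 1/b_k=\infty$, where $b_k$ is a nondecreasing bound on $\|B_k\|_2$. Leconte and Orban [7] and Diouane, Habiboullah and Orban [8] obtained the sharp complexity $\epsilon^{-2/(1-p)}$ for $b_k=k^p$, $p<1$; other radius rules are studied in [9]. Complexity bounds for an exact penalty method with linear models are given in [10]. These results do not describe how growing matrices interact with an adaptive penalty parameter and a nonmonotone reference value.

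We give necessary and sufficient growth conditions for Zhang's algorithm (Theorem 5.4). The table shows the admissible growth on the usual scales.

| Penalty test | Proved in [1] | $M\ge1$ | $M=0$ |
|---|---|---|---|
| original | bounded | $k^p$ iff $p\le3/4$ | $o(k)$, but not $k$ |
| with $1/k$ | $O(k)$ | $k(\log k)^p$ iff $p\le3/4$ | $o(k\log k)$, but not $k\log k$ |

Thus both results of [1] can be improved, neither reaches the condition $\sum1/b_k=\infty$, and the nonmonotone algorithm tolerates strictly less than the monotone one. To our knowledge this separation is new.

Its cause is as follows. A large matrix shortens the step at an infeasible point, and the test responds by raising the penalty parameter. This inflates the merit function. A monotone method soon loses the excess. A nonmonotone method can alternate between feasible and infeasible points and keep the excess in its reference value.

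Section 2 states the algorithm and Section 3 collects basic estimates. Section 4 proves convergence and upper complexity bounds. Section 5 gives the matching examples, and Section 6 discusses their scope.

## 2. The Algorithm

For vectors, $\|\cdot\|$ is the maximum norm. For $z\in\Re^m$ put $z_i^-=z_i$ if $i\le m_e$ and $z_i^-=\min\{z_i,0\}$ otherwise. Let $g=\nabla f$, let $A$ have columns $\nabla c_i$, and define

$$v(x)=\|c(x)^-\|,\qquad P_\sigma=f+\sigma v,\qquad \ell_\sigma(x;d)=g(x)^Td+\sigma\|(c(x)+A(x)^Td)^-\|,$$

$$\psi_\sigma(x;t)=\max_{\|d\|\le t}\,[\ell_\sigma(x;0)-\ell_\sigma(x;d)].$$

The function $\psi_\sigma$ is continuous in $x$, and concave and nondecreasing in $t$. We write $v_k=v(x_k)$. The subproblem at $x_k$ is

$$\min_{\|d\|\le\Delta}\ \phi(d)=\ell_\sigma(x_k;d)+\tfrac12d^TB_kd,\tag{2.1}$$

with $B_k$ symmetric. For a fixed $\tau\in(0,1]$, a trial step $s$ must satisfy $\|s\|\le\Delta$ and

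$$\mathrm{pred}:=\phi(0)-\phi(s)\ge\tau\max_{0\le t\le\Delta}\left[\psi_\sigma(x_k;t)-\tfrac n2\|B_k\|_2t^2\right].\tag{2.2}$$

Exact solutions satisfy (2.2). This condition replaces the comparisons with other points of the trust region made in [1, (3.3), (4.7)].

**Algorithm 2.1** (Zhang [1], with zero tolerances)

*Step 0.* Choose $x_1$, $B_1$, an integer $M\ge0$, $\eta\in(0,\frac12)$ and positive values $\sigma=\sigma_0$, $\delta=\delta_0$, $\Delta=\Delta_0$. Set $k=1$.

*Step 1.* Compute a trial step $s$. Stop if $v_k=0$ and $\mathrm{pred}=0$.

*Step 2.* If
$$\mathrm{pred}<\sigma\delta\min\{\Delta,\omega_k,v_k\},\tag{2.3}$$
set $\sigma:=2\sigma$, $\delta:=\delta/4$ and return to Step 1.

*Step 3.* Compute
$$\rho=\Big[\max_{0\le j\le m(k)}P_\sigma(x_{k-j})-P_\sigma(x_k+s)\Big]\Big/\mathrm{pred}.$$
If $\rho<\eta$, set $\Delta:=\Delta/4$. Otherwise set $x_{k+1}=x_k+s$, multiply $\Delta$ by $2$ if $\rho\ge0.9$ or by $1.5$ if $0.5\le\rho<0.9$, choose $B_{k+1}$ and increase $k$ by one. Return to Step 1.

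Of the rule for $m(k)$ in [1] we use only that
$$\min\{k-1,M\}\le m(k)\le\min\{k-1,2M\}.$$
The values at the accepted trial of iteration $k$ are denoted by $\sigma_k$ and $\mathrm{pred}_k$. The number $a=\sigma^2\delta$ never changes.

We consider three tests:

$$\text{(I)}\ \ \omega_k=1,\qquad\text{(II)}\ \ \omega_k=1/k,\qquad\text{(III)}\ \ \omega_k=1/\beta_k,\quad\text{where }\beta_k=\max\{1,\|B_k\|_2\}.$$

Tests I and II are (2.7) and (4.17) of [1]. Test III is our proposed remedy.

A *growth bound* is a nondecreasing sequence $b_k\ge1$. For test II we also require $b_k\ge k$, since linear growth is covered by [1]. Throughout, $\|B_k\|_2\le b_k$. Put $W_k=\max_{j\le k}\omega_jb_j$ for tests I and II, and $W_k=1$ for test III. In all cases
$$\omega_k\ge1/b_k,\qquad \max\{1,\omega_k\beta_k\}\le W_k\le b_k.$$
Our results are stated in terms of

$$S_k=\sum_{j=1}^k\frac1{b_j},\qquad T_k=\sum_{j=1}^k\frac1{b_jW_j^{1/3}}.$$

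## 3. Some Preliminary Results

Put $\theta(x)=0$ at feasible points, and otherwise
$$\theta(x)=\min_{\|d\|\le v(x)}\|(c(x)+A(x)^Td)^-\|\,/\,v(x).$$
This function is continuous on the infeasible set. The notions of stationarity in [1, 2] can be written as follows.

**Definition 3.1.** *A point is* critical *if it is one of the following:*

1. *a K-T point;*
2. *an infeasible point with $\theta=1$ (an infeasible stationary point);*
3. *a feasible limit of points along which $\theta\to1$ (a singular stationary point).*

*A run* fails *if it produces an infinite bounded sequence $\{x_k\}$ with no critical accumulation point.*

We study only completed iterations; for the inner loops see [1, Section 3]. The next assumption is in force in Sections 3 and 4. Every bounded run satisfies it for some $L$.

**Assumption 3.2.** *There is $L\ge1$ such that, at every iterate, $|f(x_k)|$, $\|g(x_k)\|_1$ and $v_k$ are at most $L$, and the first order Taylor remainders of $f$ and of each $c_i$ are at most $L\|d\|^2$ in modulus for $\|d\|\le1$.*

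It follows that

$$|P_\sigma(x_k+d)-P_\sigma(x_k)-\ell_\sigma(x_k;d)+\ell_\sigma(x_k;0)|\le L(1+\sigma)\|d\|^2\qquad(\|d\|\le1).\tag{3.1}$$

If $\psi_\sigma(x_k;r)\ge\alpha r$ with $\alpha,r>0$, then concavity and (2.2) give

$$\mathrm{pred}\ge\tfrac12\tau\alpha\min\{\Delta,r,\alpha/(n\beta_k)\}.\tag{3.2}$$

If $\theta(x)\le1-\mu$ with $0<\mu\le1$, and $\|g(x)\|_1\le L$, then scaling the minimizer in the definition of $\theta$ gives

$$\psi_\sigma(x;t)\ge(\sigma\mu-L)t\qquad(0\le t\le v(x)).\tag{3.3}$$

Let $\bar\sigma=2L/\mu$ and $\kappa=\tau\mu^2/(8n)$. By (3.2) and (3.3),

$$\mathrm{pred}\ge\kappa\sigma\min\{\Delta,v_k,\sigma/\beta_k\}\qquad\text{if }\theta(x_k)\le1-\mu\text{ and }\sigma\ge\bar\sigma.\tag{3.4}$$

In the next two lemmas the constants depend only on $n,L,\mu$ and the parameters of the algorithm.

**Lemma 3.3.** *If $\theta(x_k)\le1-\mu$, every value of $\sigma$ produced by a doubling in iteration $k$ satisfies $\sigma^3\le C_1\max\{1,\omega_k\beta_k\}$.*

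*Proof.* Let $\sigma$ be the value before the doubling. We may suppose $\sigma\ge\max\{\bar\sigma,\sqrt{a/\kappa}\}$. By (2.3) and (3.4),
$$\kappa\sigma\min\{\Delta,v_k,\sigma/\beta_k\}<(a/\sigma)\min\{\Delta,\omega_k,v_k\}.$$
As $\kappa\sigma\ge a/\sigma$, the minimum on the left must be $\sigma/\beta_k$. Hence $\sigma^3<(a/\kappa)\omega_k\beta_k$. □

We measure the K-T residual by

$$E(x)=\max\Big\{v(x),\ \inf_\lambda\Big[\|g(x)-A(x)\lambda\|_1+\sum_{i>m_e}\lambda_i\max\{c_i(x),0\}\Big]\Big\},$$

where $\lambda_i\ge0$ for $i>m_e$. By linear programming duality, $\psi_\sigma(x;1)$ is the minimum of $\|g-A\lambda\|_1+\sigma v+\lambda^Tc$ over such $\lambda$ with $\|\lambda\|_1\le\sigma$. Since $\sigma v+\lambda^Tc^-\ge0$ for these $\lambda$,

$$E(x)\le\max\{v(x),\psi_\sigma(x;1)\}\qquad\text{for every }\sigma>0.\tag{3.5}$$

**Lemma 3.4.** *There is $\gamma>0$ with the following property. If $0<\epsilon\le1$, $\theta(x_k)\le1-\mu$, and a trial reaches Step 3 with $\max\{v_k,\psi_\sigma(x_k;1)\}\ge\epsilon$, then*

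$$\mathrm{pred}\ge\gamma\epsilon\min\{\Delta,\epsilon/b_k\}.\tag{3.6}$$

*Proof.* If $\psi_\sigma(x_k;1)\ge\epsilon$, use (3.2). If $v_k\ge\epsilon$ and $\sigma\ge\bar\sigma$, use (3.4). In the remaining case, (2.3) is false and so $\mathrm{pred}\ge(a/\bar\sigma)\min\{\Delta,1/b_k,\epsilon\}$. □

The analysis in [1] rests on the boundedness of $\sigma$ away from critical points. That property is lost here, so we need an estimate that survives $\sigma\to\infty$. Its proof uses a perturbation argument in the manner of Ekeland [11].

**Lemma 3.5.** *If a run fails, there are $\mu,\gamma>0$ such that, for all large $k$, $\theta(x_k)\le1-\mu$ and every trial reaching Step 3 satisfies (3.6) with $\epsilon=1$.*

*Proof.* Let $\Omega$ be the compact set of accumulation points. By Definition 3.1, $\theta$ cannot tend to $1$ along a sequence converging to a point of $\Omega$. So $\theta\le1-\mu$ on a compact neighbourhood $U$ of $\Omega$, for some $\mu>0$. Enlarge $L$ so that $\|g\|_1\le L$ on $U$.

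A feasible $x\in\Omega$ is not a K-T point, so it has a descent direction for $f$ that satisfies the linearized constraints. Thus $\psi_\sigma(x;1)>0$ for every $\sigma$. If $\sigma$ is eventually constant, then $\max\{v_k,\psi_\sigma(x_k;1)\}$ is eventually bounded away from zero, and Lemma 3.4 finishes the proof.

Suppose now that $\sigma\to\infty$. Put $\sigma^*=(3L+3)/\mu$ and $\nu_0=2L+2$. By the preceding remark and (3.3), $\psi_{\sigma^*}(\cdot\,;1)>0$ on $\Omega$. Shrink $U$ so that $\psi_{\sigma^*}(\cdot\,;1)\ge\gamma_0>0$ on $U$. For some $r_0\in(0,1]$ and all large $k$, the ball of radius $r_0$ about $x_k$ lies in $U$. Set
$$t=\gamma_0^2/(8L\nu_0^2\sigma),$$
and take $k$ so large that $\sigma\ge\sigma^*$ and $\nu_0t<r_0$.

If $\sigma^*v_k\ge t$, then (3.3) gives $\psi_\sigma(x_k;\nu_0t)\ge\psi_\sigma(x_k;t/\sigma^*)\ge t/\sigma^*$.

Otherwise let $y$ minimize $P_{\sigma^*}(y)+\|y-x_k\|^2/(2t)$ over the ball, and put $\nu=\|y-x_k\|/t$. Comparison with $x_k$ gives $\nu^2t/2\le L\nu t+t$. Hence $\nu\le\nu_0$, and $y$ is interior to the ball. The directional derivative of $P_{\sigma^*}$ at $y$ along $d$ is at most $\ell_{\sigma^*}(y;d)-\ell_{\sigma^*}(y;0)$. Minimality therefore yields
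$$\psi_{\sigma^*}(y;r)\le\nu r\qquad(r\ge0).$$
Taking $r=v(y)$ and using (3.3), where $\sigma^*\mu-L>\nu_0$, shows that $v(y)=0$. Taking $r=1$ shows that $\nu\ge\gamma_0$. Consequently
$$P_\sigma(y)=P_{\sigma^*}(y)\le P_\sigma(x_k)-\gamma_0^2t/2,$$
and (3.1) gives $\psi_\sigma(x_k;\nu_0t)\ge\gamma_0^2t/2-2L\sigma\nu_0^2t^2=\gamma_0^2t/4$.

In both cases (3.2) applies with $r=\nu_0t$ and a fixed $\alpha>0$. By Lemma 3.3, $\sigma=O(b_k)$, so $r$ is at least a constant multiple of $1/b_k$. This proves (3.6). □

## 4. Global Convergence

The two parts of the next lemma account for the difference between $M\ge1$ and $M=0$. Part (i) uses the standard device of shifting $f$ and dividing the merit function by $\sigma$; see, for example, [12].

**Lemma 4.1.** *Let $0<\epsilon\le1$. Suppose that for $k_*\le k\le K$ we have $\theta(x_k)\le1-\mu$, and that (3.6) holds at every trial of these iterations that reaches Step 3. Then:*

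*(i) $T_K\le C\epsilon^{-2}$;*

*(ii) if $M=0$, $k_*\le i\le j\le K$ and $\sigma_i=\sigma_j$, then $\sum_{k=i}^j1/b_k\le C\epsilon^{-2}$.*

*Here $C$ depends only on $n,L,\mu,\gamma$, the parameters of the algorithm, $k_*$, and the values of $\sigma,\Delta$ at the start of iteration $k_*$.*

*Proof.* The constant $C$ may change from line to line. By Lemma 3.3, $\sigma\le CW_k^{1/3}\le Cb_k$ throughout iteration $k$.

Suppose a trial with $\Delta\le\epsilon/b_k$ is rejected. The reference value is at least $P_\sigma(x_k)$, so (3.1) and (3.6) give
$$(1-\eta)\gamma\epsilon\Delta\le(1-\eta)\,\mathrm{pred}\le[L(1+\sigma)+nb_k/2]\Delta^2\le Cb_k\Delta^2.$$
Thus rejection requires $\Delta\ge\epsilon/(Cb_k)$. Only rejections reduce $\Delta$, and $b_k$ is nondecreasing. By induction and (3.6),

$$\Delta\ge\epsilon/(Cb_k)\ \text{ throughout iteration }k,\qquad \mathrm{pred}_k\ge\epsilon^2/(Cb_k).\tag{4.1}$$

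(i) Let $N=2M$, $t_k=1/(b_kW_k^{1/3})$ and $x_j=x_1$ for $j<1$. Define
$$Q_k=\max_{0\le j\le N}\Big[\frac{f(x_{k-j})+L}{\sigma_k}+v_{k-j}\Big]\in[0,\,L+2L/\sigma_0].$$
Acceptance and (4.1) imply
$$\frac{f(x_{k+1})+L}{\sigma_k}+v_{k+1}\le Q_k-\epsilon^2t_k/C.$$
Since $\sigma_k$ is nondecreasing and $t_k$ is nonincreasing, we get $Q_{k+1}\le Q_k$ and
$$Q_{k+N+1}\le Q_k-\epsilon^2t_{k+N}/C\qquad(k_*\le k\le K-N-1).$$
Summation bounds $\sum_{k=k_*+N}^{K-1}t_k$ by $C(N+1)Q_{k_*}\epsilon^{-2}$. There are at most $k_*+N$ other terms in $T_K$, and each is at most $1$.

(ii) Let $\sigma=\sigma_i$ and $H=L+1+\bar\sigma L$. Iteration $k\in[i,j]$ reduces $P_\sigma$ by at least $\eta\,\mathrm{pred}_k$. The iterations with $P_\sigma(x_k)\le H$ reduce it by at most $H+L$ in total. By (4.1), they contribute at most $C\epsilon^{-2}$ to the sum.

In the other iterations $\sigma v_k>1+\bar\sigma L$. Hence $\sigma>\bar\sigma$ and $v_k>1/\sigma\ge1/(Cb_k)$. Now (3.4) and (4.1) give $\mathrm{pred}_k\ge\sigma\epsilon/(Cb_k)$. The total reduction is at most $2L+\sigma L\le C\sigma$, so these iterations contribute at most $C/\epsilon$. □

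For tests I and II, consider the following condition on the growth bound.

**(R)** *There are indices $j_1<j_2<\cdots$ such that $\omega_{j_i}b_{j_i}\ge2^i$ for all $i$ and $\sup_i(S_{j_{i+1}}-S_{j_i})<\infty$.*

**Theorem 4.2.** *No run fails if $T_\infty=\infty$. For $M=0$ and tests I and II, no run fails unless (R) holds.*

*Proof.* For a failing run, Lemma 3.5 lets us apply Lemma 4.1 with $\epsilon=1$, a fixed $k_*$ and every $K$. Hence $T_\infty<\infty$.

Let $M=0$. If $\sigma$ is bounded, Lemma 4.1(ii) gives $S_\infty<\infty$. As $b_k$ is monotone, $b_k/k\to\infty$. So $\omega_kb_k\to\infty$ and (R) holds.

If $\sigma$ is unbounded, let $j_1<j_2<\cdots$ be the iterations after $k_*$ that contain a doubling. Lemma 3.3 gives $C_1\omega_{j_i}b_{j_i}\ge8^i\sigma_0^3$, and Lemma 4.1(ii) bounds $S_{j_{i+1}}-S_{j_i}$. Discarding finitely many indices gives (R). □

**Theorem 4.3.** *Let $0<\epsilon\le1$. If $\theta(x_k)\le1-\mu$ and $E(x_k)\ge\epsilon$ in iterations $1,\dots,K$, then $T_K\le C\epsilon^{-2}$. If moreover $M=0$, then $S_K\le C\epsilon^{-2}(1+\log W_K)$. The constant depends only on $n,L,\mu$ and the parameters of the algorithm.*

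*Proof.* By (3.5) and Lemma 3.4, Lemma 4.1 applies with $k_*=1$. By Lemma 3.3, $\sigma_1,\dots,\sigma_K$ take at most $C(1+\log W_K)$ distinct values. □

## 5. Examples and Sharpness

We prescribe steps by the following elementary device.

**Lemma 5.1.** *Let $\|s\|<\Delta$, and let $h$ be a subgradient of $\ell=\ell_\sigma(x_k;\cdot)$ at $s$ with $h^Ts<0$. For $\xi>0$ the matrix*

$$B_k=\frac{hh^T}{-h^Ts}+\xi\Big(I-\frac{ss^T}{s^Ts}\Big)\tag{5.1}$$

*is positive definite and makes $s$ the unique solution of (2.1). Moreover*
$$\|B_k\|_2\le\frac{\|h\|_2^2}{-h^Ts}+\xi,\qquad \mathrm{pred}=\ell(0)-\ell(s)+\tfrac12h^Ts.$$

*Proof.* Both terms in (5.1) are positive semidefinite, and their null spaces meet only in $0$. Since $B_ks=-h$, we have $0\in\partial\phi(s)$. The two formulas follow directly. □

Unless stated otherwise, "using $(s,h)$" means choosing (5.1) with $\xi=\frac12$.

Every trial step below is a nonzero exact solution in the interior of the trust region, with $B_k$ positive definite. The subproblem multipliers then satisfy $g(x_k)-A(x_k)\lambda=-B_ks\ne0$, and $\mathrm{pred}\ge\frac12s^TB_ks\ge\|B_ks\|_2^2/(2\|B_k\|_2)$. So condition (2.6) of [1] holds, and the stopping tests of [1] with zero tolerances are never met.

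We begin with the nonmonotone case and the convex program

$$\min\ \epsilon u\quad\text{s.t.}\quad y-z^2\ge0,\quad u+2\ge0,\qquad x=(u,y,z).\tag{5.2}$$

The choice $d=(v(x),v(x),0)$ shows that $\theta\equiv0$. So the critical points are the solutions, which have $u=-2$. Also $E(x)\ge\epsilon$ when $u\ge-1$, because $|\epsilon-\lambda_2|+\lambda_2(u+2)\ge\epsilon$.

**Theorem 5.2.** *Let $M\ge1$ and use test I or II. There are $\epsilon_0,\gamma_1>0$, depending only on the parameters of the algorithm, with the following property. For every growth bound and every $0<\epsilon\le\epsilon_0$, there is a run on (5.2), with positive definite matrices and exact steps, such that $x_k\in[-1,1]^3$ for all $k$ with $T_k\le\gamma_1\epsilon^{-2}$. In particular, if $T_\infty<\infty$, this run fails when $\epsilon$ is small.*

*Proof.* Put $V=\min\{1,\Delta_0^2/9\}$ and $\epsilon_0=\lambda=\min\{\sigma_0,V/48\}$, so that $12\epsilon^2\le\lambda V$. Choose $w_0\ge1$ with

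$$\max\{\sigma_0,4\sqrt a\}^3\le16aw_0,\qquad(16a)^{1/3}w_0^{-2/3}\le V/10.$$

Start from $x_1=(0,-V,0)$ with a record $w=w_0$. We keep $|z_k|\le1$. Feasible iterates will have the form $(0,z_k^2,z_k)$, and infeasible ones will satisfy

$$-3\epsilon\le u_k\le0,\qquad V/2\le v_k\le V.\tag{5.3}$$

All these points lie in $[-1,1]^3$.

We use three kinds of iteration, called *raise*, *return* and *launch*. Call $k$ a *checkpoint* if $k=1$ or if $x_k$ comes from a launch. At a checkpoint with $\omega_kb_k\ge8w$, set $w:=\omega_kb_k$ and perform a raise, a return and a launch. At any other checkpoint perform only a return and a launch.

Every step will have length at most $2\sqrt V<\Delta_0$, and none will be rejected. We also maintain

$$\sigma^3\le16aw.\tag{5.4}$$

*Return.* Use $s=(-u_k,v_k,0)$ and $h=(\epsilon,-\lambda,2\lambda z_k)$. The first linearized constraint is active at $s$, so $h$ is a subgradient for every $\sigma\ge\sigma_0$. By (5.3), $-h^Ts\ge\lambda V/4$. Since $\|h\|_2^2\le6\lambda^2$, we get $\|B_k\|_2\le1$. Further,
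$$\mathrm{pred}=(\sigma-\lambda/2)v_k-\epsilon|u_k|/2\ge\sigma v_k/4.$$
A doubling therefore requires $\sigma<2\sqrt a$, and it preserves (5.4). The new point is $(0,z_k^2,z_k)$. The constraints are affine along $s$, so $\rho\ge1$.

*Raise.* Take $B_k=b_kI$. In the $j$-th raise, $b_k\ge\omega_kb_k=w\ge8^jw_0$. Thus (5.4) gives

$$\sigma/b_k\le4^{-j}V/10.\tag{5.5}$$

Let $h=(\epsilon,-\sigma,2\sigma z_k)$. At $s=-h/b_k$ the linearized violation is $v_k-\sigma(1+4z_k^2)/b_k>0$. So $s$ solves (2.1), and
$$\frac{\sigma^2}{2b_k}\le\mathrm{pred}=\frac{\|h\|_2^2}{2b_k}\le\frac{3\sigma^2}{b_k}.$$
A doubling requires $\sigma^3<2aw$, so (5.4) persists and the doublings end. At that point (2.3) is false, while $\min\{\Delta,\omega_k,v_k\}\ge\omega_kV/2$. Hence

$$\sigma_k^3\ge aVw/6.\tag{5.6}$$

With $\sigma=\sigma_k$, the new point has $u_{k+1}=u_k-\epsilon/b_k$, $z_{k+1}=(1-2\sigma/b_k)z_k$ and
$$v_{k+1}=v_k-\sigma(1+4z_k^2)/b_k+4\sigma^2z_k^2/b_k^2.$$
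By (5.5), $0\le v_k-v_{k+1}\le4^{-j}V/2$. All raises together therefore lower the violation by at most $V/6$. The actual reduction is $2\,\mathrm{pred}-4\sigma^3z_k^2/b_k^2\ge\mathrm{pred}$, so $\rho\ge1$.

*Launch.* Here $x_k=(0,z_k^2,z_k)$ is feasible, so there is no doubling, and $x_{k-1}$ satisfies (5.3). Choose $\zeta$ with
$$\zeta^2=v_{k-1}-\epsilon|u_{k-1}|/\sigma\in[V/4,V],\qquad\zeta z_k\le0.$$
Use $s=(-2\epsilon/b_k,\,2z_k\zeta,\,\zeta)$ and $h=(\epsilon,0,0)$. The linearized violation at $s$ is zero, so $h$ is a subgradient. We get $\|B_k\|_2\le(b_k+1)/2\le b_k$ and $\mathrm{pred}=\epsilon^2/b_k$. The new point has $|z_{k+1}|\le1$, $v_{k+1}=\zeta^2$ and
$$P_\sigma(x_{k+1})=P_\sigma(x_{k-1})-2\epsilon^2/b_k.$$
Since $m(k)\ge1$, we have $\rho\ge2$. This is the only use of memory.

It remains to maintain the lower bound on $v_k$ in (5.3). Let $i$ be a checkpoint. For every $l\le i$ there is a checkpoint $j\le i$ with $l\le j\le l+2$, and then $\omega_lb_l\le3\omega_jb_j$. So $W_i\le24w$ after iteration $i$. By (5.6), or because $w=w_0$ if there has been no raise, $\sigma_i\ge W_i^{1/3}/C$.

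For the first launch after a checkpoint $i>1$ we have $|u_{k-1}|\le3\epsilon/b_{i-1}$. Therefore
$$v_{k-1}-v_{k+1}\le\frac{3\epsilon^2}{b_{i-1}\sigma_i}\le\frac{C\epsilon^2}{b_{i-1}W_{i-1}^{1/3}}.$$
For $i=1$ we have $|u_{k-1}|\le\epsilon/b_1$, and the loss is at most $C\epsilon^2T_1$. Adding the losses, each new infeasible iterate satisfies
$$v_k\ge5V/6-C_2\epsilon^2T_k,$$
where $C_2$ depends only on the parameters. So the induction continues as long as $T_k\le V/(3C_2\epsilon^2)$. □

For $M=0$ we use a different mechanism. An increase of $\sigma$ at a slightly infeasible point pays for one step that restores the initial value of $f$. It suffices to consider the linear program

$$\min\ \epsilon u\quad\text{s.t.}\quad y\ge0,\quad u\ge0,\qquad x=(u,y).\tag{5.7}$$

Again $\theta\equiv0$. Critical points have $u=0$, and $E(x)\ge\epsilon$ when $u\ge1$.

**Lemma 5.3.** *For tests I and II there is $\Lambda>1$, depending only on $\sigma_0$ and $\delta_0$, with the following property. Let $0<\epsilon<\min\{1,\sigma_0,\Delta_0\}$. Let $0=k_0<k_1<\cdots$ be a finite or infinite sequence with $2^{k_1-1}\Delta_0>4/\epsilon$ and*

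$$k_i\ge k_{i-1}+3,\qquad\omega_{k_i}b_{k_i}\ge\Lambda^i,\qquad\epsilon^2(S_{k_i}-S_{k_{i-1}})\le1\qquad(i\ge1).\tag{5.8}$$

*Then there is a run on (5.7), with positive definite matrices and exact steps, in which $1\le f(x_k)\le5$ and $-1/\sigma_0\le y_k\le0$ for all $k\le\sup_ik_i$.*

*Proof.* Let $q$ be a power of two with $q\ge16$ and $q^2\ge16\delta_0$. Start from $x_1=(5/\epsilon,0)$. The problem is linear and the matrices are positive definite, so $\rho\ge1$ and $\Delta$ doubles in every iteration. Thus $\Delta>4/\epsilon$ from iteration $k_1$ on.

Outside the triples $k_i,k_i+1,k_i+2$ $(i\ge1)$, the iterate will have $y=0$. There we take $B_k=b_kI$, which gives the step $(-\epsilon/b_k,0)$ and lowers $f$ by $\epsilon^2/b_k$.

We show by induction that each triple leads back to $x_1$ and multiplies $\sigma$ by $q$. At $k=k_i$ we then have $\sigma=q^{i-1}\sigma_0$, and $4\le f\le5$ by (5.8).

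In iteration $k$ use $s=(-2/\epsilon,-1/\sigma)$ and $h=(\epsilon,-\sigma)$. Then $-h^Ts=1$ and $\|B_k\|_2\le2\sigma^2+\frac12$. The new point has $2\le f\le3$ and $v=1/\sigma$.

In iteration $k+1$ put $\sigma'=q\sigma$ and $r=\min\{\omega_{k+1},1/\sigma\}$, and take
$$B_{k+1}=\beta I,\qquad\beta=\sigma'(\epsilon^2+\sigma'^2)/(2ar).$$
Since $a/\sigma'^2\le1/16$, we have $\sigma'/\beta\le1/(8\sigma)$. For a trial penalty $\hat\sigma\le\sigma'$, the step is therefore $(-\epsilon,\hat\sigma)/\beta$, with $\mathrm{pred}=(\epsilon^2+\hat\sigma^2)/(2\beta)$. By the choice of $\beta$, (2.3) holds exactly when $\hat\sigma<\sigma'$. So the penalty becomes $\sigma'$, and the new point has $1\le f\le3$ and $\sigma'v\ge7q/8\ge8$.

In iteration $k+2$ use $s=((5-f)/\epsilon,\,v)$ and $h=(\epsilon,-\sigma')$. Then $-h^Ts\ge\sigma'v/2\ge4$, so $\|B_{k+2}\|_2\le(\sigma'^2+1)/2$. Also $\mathrm{pred}=-h^Ts/2\ge\sigma'v/4$. As $\delta\le1/16$, there is no doubling, and the step leads to $x_1$.

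Finally, $1/r\le2\max\{1,\sigma\}/\omega_k$. Hence all three norms are at most $Cq^{4i}/\omega_k$, with $C\ge1$ depending only on $\sigma_0,\delta_0$. For $\Lambda=Cq^4$ they are at most $b_k$, by (5.8). □

We can now state the main result.

**Theorem 5.4.** *Fix the parameters of Algorithm 2.1 and a growth bound. A failing run with $\|B_k\|_2\le b_k$ exists for some $C^2$ problem (1.1) if and only if*

*(a) $T_\infty<\infty$, for $M\ge1$ and test I or II;*

*(b) condition (R) holds, for $M=0$ and test I or II;*

*(c) $S_\infty<\infty$, for any $M$ and test III.*

*In each case the problem can be taken convex, the matrices positive definite and the steps exact.*

*Proof.* Necessity is Theorem 4.2, and sufficiency in (a) is Theorem 5.2.

For (b), take $j_i$ from (R), and let $H$ bound $S_{j_1}$ and all the differences $S_{j_{i+1}}-S_{j_i}$. Choose an integer $r\ge3$ with $2^r\ge\Lambda$, and the least integer $l\ge0$ with $2^l\Delta_0>4/\epsilon$. The indices $k_i=j_{l+ri}$ $(i\ge1)$ satisfy the hypotheses of Lemma 5.3 once $\epsilon^2(l+r)H\le1$. This holds for small $\epsilon$, because $l=O(\log(1/\epsilon))$.

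For (c), apply $B_k=b_kI$ to (5.7) from $(5/\epsilon,0)$, with $\epsilon<\Delta_0$ and $\epsilon^2S_\infty\le1$. The iterates converge to a feasible point with $u\ge4/\epsilon$. □

The table in Section 1 follows. For test I, $T_\infty=\sum b_k^{-4/3}$. For test II and $b_k=k(\log ek)^p$ with $p\ge0$, $T_\infty=\sum k^{-1}(\log ek)^{-4p/3}$. This gives the threshold $3/4$ in both rows.

Next, (R) implies $S_{j_i}=O(i)=O(\log(\omega_{j_i}b_{j_i}))$. For test I this is impossible if $b_k=o(k)$, since then $S_k/\log k\to\infty$. For test II it is impossible if $b_k=o(k\log k)$, since then $S_k/\log\log k\to\infty$. On the other hand, (R) holds for test I with $b_k=k$ and $j_i=2^i$, and for test II with $b_k=k\log ek$ and $j_i=\lceil\exp2^i\rceil$.

We turn to complexity. Fix the parameters, $n\ge3$, $L\ge\max\{5,1/\sigma_0\}$ and $\mu\in(0,1]$. Let $K(\epsilon)$ be the supremum of the number of iterations over all runs, possibly truncated, that satisfy Assumption 3.2 and have $\theta(x_k)\le1-\mu$ and $E(x_k)\ge\epsilon$ in every iteration.

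**Theorem 5.5.** *For test I and $b_k=k^p$, as $\epsilon\to0$,*

$$M\ge1:\qquad K(\epsilon)=\begin{cases}\Theta(\epsilon^{-6/(3-4p)}),&0\le p<3/4,\\ \exp\Theta(\epsilon^{-2}),&p=3/4,\end{cases}$$

$$M=0:\qquad K(\epsilon)=\Theta\big((\epsilon^{-2}\log(1/\epsilon))^{1/(1-p)}\big),\qquad0<p<1.$$

*For test III, any $M$ and $0\le p<1$, we have $K(\epsilon)=\Theta(\epsilon^{-2/(1-p)})$.*

*Proof.* The upper bounds follow from Theorem 4.3. The runs constructed above belong to the stated class, after unused variables are added with unit diagonal entries in $B_k$.

For test I and $M\ge1$, the lower bound is Theorem 5.2 with $T_k=\sum_{j\le k}j^{-4p/3}$. For test III, use the run in the proof of Theorem 5.4(c) while $\epsilon^2S_k\le1$.

For test I and $M=0$, apply Lemma 5.3 with
$$k_i=\Big\lceil\Big(\frac{(1-p)i}{2\epsilon^2}\Big)^{1/(1-p)}\Big\rceil,\qquad1\le i\le i_*=\Big\lfloor\frac{p\log k_1}{\log\Lambda}\Big\rfloor.$$
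Indeed $b_{k_i}\ge k_1^p\ge\Lambda^i$, and for small $\epsilon$
$$S_{k_i}-S_{k_{i-1}}\le\frac{k_i^{1-p}-k_{i-1}^{1-p}}{1-p}\le\frac1{2\epsilon^2}+\frac1{1-p}\le\epsilon^{-2}.$$
The conditions on $k_1$ and $k_i-k_{i-1}$ also hold for small $\epsilon$. Since $i_*=\Theta(\log(1/\epsilon))$, the index $k_{i_*}$ has the required order. □

For example, with test I and $p=1/2$, one step of memory raises the worst case from $\epsilon^{-4}\log^2(1/\epsilon)$ to $\epsilon^{-6}$.

The matrices used so far change abruptly, whereas growth bounds usually come from bounds on the updates $B_{k+1}-B_k$. The separation persists even when the updates tend to zero.

**Theorem 5.6.** *Use test I with the values $\sigma_0=\Delta_0=10$, $\delta_0=0.01$, $\eta=0.1$ of [1, Section 5]. If $M=0$, no run with $\|B_{k+1}-B_k\|_2\to0$ fails. If $M\ge1$, such a run can fail on a $C^\infty$ problem with two variables and one constraint, with positive definite matrices and exact steps.*

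*Proof.* Vanishing updates give a growth bound $b_k=o(k)$, so the first claim follows from Theorem 5.4(b).

For the second, choose smooth $f,c$ on $\Re^2$, with constraint $c\ge0$, such that for $|u|\le1$

$$(f,c)(u,y)=\begin{cases}(u,\,-y),&2\le y\le5,\\(-u,\,1),&-2\le y\le0,\\(-u,\,u-1),&-5\le y\le-3.\end{cases}$$

No interior point of these three rectangles is critical.

Fix $p\in(3/4,1)$ and put $\alpha_k=(k+N)^p$, with $N$ large. Define a set $J$ of even indices as follows. Its first element is $2$. Each later element is the first even index at which $\alpha_k$ is at least eight times its value at the preceding element.

Start from $x_1=(0,4)$. We maintain $|u_k|\le\frac12$, and $3\le y_k\le4$ for odd $k$. For even $k$ we take $y_k=-4$ if $k\in J$ and $y_k=-1$ otherwise. All steps then have length at most $8<\Delta_0$.

We always use Lemma 5.1 with $\xi=1/k$, a subgradient $h=(h_1,0)$, and a step whose first component is $-h_1/\alpha_k$. Thus
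$$\|B_k-\mathrm{diag}(\alpha_k,0)\|_2\le1/k,$$
and the updates tend to zero.

For odd $k$, the linearized constraint is inactive at $s$, so $h_1=1$. We have $\mathrm{pred}=\sigma y_k+1/(2\alpha_k)\in[\sigma v_k,5\sigma]$, and there is no doubling. The actual reduction is at least $3\sigma-\frac32\sigma-1\ge\sigma$. Hence $\rho\ge0.2$.

For even $k$, let $\lambda=\sigma$ if $k\in J$ and $\lambda=0$ otherwise. As long as $(1+\lambda)/\alpha_k<\frac12$, we have $h_1=-1-\lambda$ and $\mathrm{pred}=(1+\lambda)^2/(2\alpha_k)$, whatever the second component of $s$. If $k\notin J$, then $x_k$ is feasible and there is no doubling.

If $k\in J$, changing $\sigma$ with $B_k$ fixed only rescales $s$ and preserves the formula for $\mathrm{pred}$. So $\sigma_k$ can be computed before $B_k$ is chosen, and the earlier trials are shorter multiples of the final step. Since $a=1$, the test (2.3) reads $\sigma(1+\sigma)^2<2\alpha_k\min\{1,v_k\}$. For large $N$, induction gives
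$$\alpha_k/2\le\sigma_k^3\le16\alpha_k\qquad(k\in J),$$
which also ensures $(1+\lambda)/\alpha_k<\frac12$. It follows that $\sigma_k^3\ge\alpha_k/16$ for every even $k$.

With the final value $\sigma=\sigma_k$, complete the step at even $k$ by setting
$$y_{k+1}=y_{k-1}-(1+\lambda)^2/(\sigma\alpha_k).$$
Since $u_{k+1}-u_{k-1}\le\lambda/\alpha_k\le\mathrm{pred}$, we obtain $P_\sigma(x_{k-1})-P_\sigma(x_{k+1})\ge\mathrm{pred}$. So $\rho\ge1$.

The total drift of $y_k$ over odd $k$ is at most $C\sum_k\alpha_k^{-4/3}+C\sum_{k\in J}\alpha_k^{-2/3}$, with an absolute constant $C$. The terms $\pm1/\alpha_k$ in $u_k$ alternate, so $|u_k|\le1/\alpha_1+C\sum_{j\in J}\alpha_j^{-2/3}$. Both bounds tend to zero as $N\to\infty$, because $p>3/4$ and $\alpha_k$ grows geometrically along $J$. For large $N$ the invariants therefore hold for all $k$, and the run fails. □

## 6. Conclusions and Discussions

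For $C^2$ problems and bounded iterates, Theorem 5.4 gives the exact extent to which the matrix bounds in [1] can be enlarged. Under both penalty tests of [1], every positive memory leads to the same condition, and this condition is strictly more demanding than the one for $M=0$. Test III restores the Powell–Toint condition for every $M$. It also restores the unconstrained complexity when the constraints are uniformly regular.

These are worst case results over all matrices that obey a growth bound. Our examples do not use the damped BFGS formula implemented in [1], and they do not contradict the numerical gains reported there. Whether a standard quasi-Newton update can produce the same separation remains open.
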